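\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\p}{\mathrm{P}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\id}[1]{{#1\hbox{-}\mathrm{ID}}}
\newcommand{\swap}{\mathrm{swap}}
\newcommand{\spear}{\mathrm{Spear}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\F}{\mathbb{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Which Monotone Isomorphic Distances\\ Between Elections Can Be Approximated?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Every distance $d$ between preference orders yields an isomorphic
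  distance $\id{d}$ between elections of equal size. Faliszewski et al.\
  examined three choices of $d$ and found one tractable but crude, and
  two informative but $\np$-hard. We show that this trade-off is
  unavoidable among all polynomial-time computable,
  permutation-invariant distances that are \emph{monotone}, i.e., under
  which additional disagreements never bring two votes closer.

  The approximability of $\id{d}$ is governed by one number $r$, the
  \emph{resolution} of $d$. There is always a $(4r+5)$-approximation
  algorithm that runs in time $(r+1)!$ times a polynomial. It only aligns
  almost identical votes and compares plurality or veto scores. Conversely,
  if $r\ge m^\varepsilon$ for all large numbers $m$ of candidates, then
  approximation within $m^{\Omega(\varepsilon)}$ is $\np$-hard. Under the
  Exponential Time Hypothesis, polynomial time is lost as soon as $r$
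  stays above a fixed power of $\log m$. On the positive side, we prove
  that the swap and Spearman isomorphic distances are fixed-parameter
  tractable with respect to the average distance per voter.
\end{abstract}

\section{Introduction}

Suppose that we have two ordinal elections, each with $m$ candidates and
$n$ voters, and that we wish to compare their structure while ignoring all
names. Faliszewski, Skowron, Slinko, Sornat, Szufa, and
Talmon~\cite{source} gave a general recipe for this task. One picks a
distance $d$ between preference orders, and then matches the candidates
and the voters so as to minimize the total distance between matched votes.
The result is the $d$-isomorphic distance, $\id{d}$.

Isomorphism of elections is decidable in polynomial time, so the recipe is
not inherently intractable. Indeed, Faliszewski et al.\ gave an efficient
algorithm for the discrete distance, which only records whether two votes
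are equal. For the swap and Spearman distances, on the other hand, they
proved $\np$-hardness, by two unrelated reductions. This leaves open
whether some other choice of $d$ is both informative and easy to work
with. For example, one could use the Ulam distance, discount the lower
positions, or cap the number of swaps.

We show that no such choice exists among monotone distances. For every
monotone $d$, one can read off from the costs of a few simple operations on
a single vote whether $d$ is fine enough to encode hard problems. If it is
not, then $\id{d}$ is approximated by an algorithm that looks at very
little of the two elections.

\subsection{Motivation}

Maps of elections~\cite{map} require distances between many pairs of
elections. Boehmer et al.~\cite{metrics} treat the swap isomorphic distance
as the standard by which other distances should be judged, but it has been
used mostly for small candidate sets~\cite{metrics,microscope}. There are
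two natural ways to seek more efficient algorithms within the same
framework.

\begin{description}
\item[Changing the Distance.] There are many distances between rankings,
  including whole families of weighted ones~\cite{kv}, so examining them
  one by one cannot settle the matter. We need an axiom. Kemeny~\cite{kemeny}
  required that $d(u,w)+d(w,v)=d(u,v)$ whenever $w$ lies between $u$ and
  $v$. We only ask for $d(u,w)\le d(u,v)$.

\item[Restricting the Elections.] We may only need the exact distance when
  the elections are similar. The known algorithms parameterized by the
  total distance~\cite{source} require almost all votes of a large election
  to be matched perfectly. It is more realistic to let every voter deviate
  a little.
\end{description}

\subsection{Our Contribution}

All our distances are permutation-invariant and polynomial-time
computable. Roughly speaking, a distance has \emph{resolution} $r$ if $r$
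of the swaps of adjacent positions are each $r$ times cheaper than
reversing the vote, even when the first or the last candidate is exempt
from the reversal. We obtain the following results.

\begin{enumerate}
\item For monotone distances, we give upper and lower bounds on the
  approximability of $\id{d}$ in terms of $r$ alone
  (Theorem~\ref{thm:main}). Ratio $4r+5$ is achievable in time
  $(r+1)!\cdot\poly(m,n)$. If $r$ grows polynomially with $m$, then
  some polynomial ratio is $\np$-hard to achieve. Under the Exponential
  Time Hypothesis, and provided that $r$ grows regularly and exceeds a
  fixed power of $\log m$, ratio $r^{\kappa}$ is not achievable in time
  $2^{r^\kappa}\poly(m,n)$, for an absolute constant $\kappa>0$.

\item In particular, the isomorphic extensions of the swap, Spearman, Ulam,
  Chebyshev, and Spearman's rho distances are $\np$-hard to approximate
  within some power of $m$. The same holds for distances given by scoring
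  vectors, unless the vectors are of the plurality or veto type
  (Corollary~\ref{cor:examples}).

\item For the swap and Spearman distances, we can decide if
  $\id{d}(E,E')\le tn$ in time $(2t)^{O(t)}\poly(m,n)$
  (Theorem~\ref{thm:fpt}). Faliszewski et al.~\cite{source} asked about the
  parameterization by the \emph{largest} distance between matched voters.
  Our result shows that even the \emph{average} one suffices.
\end{enumerate}

The main difficulty in the lower bound is that $d$ is not given by a
formula. It may ignore most positions, it need not be additive in any
sense, and its values for different numbers of candidates may be
unrelated. We prove that high resolution nonetheless forces one of three
structures, and that each of them can simulate linear equations
over~$\F_2$.

\subsection{Related Work}

The closest work is that of Faliszewski et al.~\cite{source}. Besides the
results mentioned above, they showed for the swap and Spearman distances
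that ratio $O(m)$ is achievable and that ratio $m^\alpha$, $\alpha<1$, is
as hard as \textsc{Graph Isomorphism}. They asked whether
inapproximability could rest on $\p\ne\np$ instead. Our theorem gives this
for some $\alpha>0$, though not for all $\alpha<1$. Both of our algorithms
start from their idea of guessing one pair of matched voters.

Buchheim et al.~\cite{subgroup} proved that the subgroup distance problem
is hard under each of several classic permutation metrics. Gervens and
Grohe~\cite{norms} studied graph similarity under various matrix norms, and
Dahan et al.~\cite{dahan} gave additive approximations of the graph edit
distance. Classifying a whole family of problems at once is familiar in
voting theory from the dichotomy of Hemaspaandra and
Hemaspaandra~\cite{dichotomy}.

Our reduction starts from the \textsc{Nearest Codeword} problem. Arora et
al.~\cite{abss} proved it hard to approximate within every constant, and
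polynomial factors were obtained recently~\cite{openai,song}. Expressing a
parity constraint by the set of its local solutions goes back to Cai,
F\"urer, and Immerman~\cite{cfi}, and O'Donnell et al.~\cite{owwz} used
this idea for approximate graph isomorphism.

Finally, parameterization by an average distance was studied for
\textsc{Kemeny Score} by Betzler et al.~\cite{betzler}. Exact isomorphisms
that move few vertices were studied by Schweitzer~\cite{schweitzer} and
Arvind et al.~\cite{smallweight}. Our Lemma~\ref{lem:entropy} combines the
entropy proof of the edge-isoperimetric inequality for the hypercube (see,
e.g., \cite{blm}) with bit sampling~\cite{lsh}.

\section{Preliminaries}\label{sec:prelim}

Intervals consist of integers, so $(a,b]=\{a+1,\ldots,b\}$, and logarithms
are binary. A \emph{vote} is a linear order over a set $C$ of $m\ge2$
candidates, and $\pos_v(c)$ is the position of $c$ in vote $v$, counted
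from the top. An \emph{election} $E=(C,V)$ has a list
$V=(v_1,\ldots,v_n)$ of votes. If $\sigma$ is a bijection defined on $C$,
then $\sigma(v)$ is the vote $v$ with each $c$ renamed to $\sigma(c)$.

By a \emph{distance} we mean a function $d$ that gives a pseudometric on
the votes over each candidate set, takes rational values computable in
polynomial time, and is permutation-invariant, i.e.,
$d(\sigma(u),\sigma(v))=d(u,v)$. For elections $E=(C,V)$ and $E'=(C',V')$
with $m$ candidates and $n$ voters each, let
\[
  \id{d}(E,E')=\min_{\sigma,\nu}\sum_{i=1}^n d(\sigma(v_i),v'_{\nu(i)}),
\]
where the \emph{candidate matching} $\sigma\colon C\to C'$ and the
\emph{voter matching} $\nu$ are bijections. For a given $\sigma$, the best
$\nu$ is a minimum-weight perfect matching and can be found in polynomial
time~\cite{source}. We refer to this as \emph{evaluating} $\sigma$. An
algorithm has \emph{ratio} $\alpha$ if it returns a number between
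$\id{d}(E,E')$ and $\alpha\cdot\id{d}(E,E')$.

The Exponential Time Hypothesis (ETH)~\cite{eth} implies that
\textsc{3SAT} with $\ell$ variables cannot be solved in time $2^{o(\ell)}$.
For a linear code $L\subseteq\F_2^N$ and a word $a\in\F_2^N$, we write
$\dist(a,L)$ for the least Hamming distance from $a$ to a member of $L$.
We use the following result.

\begin{theorem}[OpenAI~\cite{openai}, Song~\cite{song}]\label{thm:ncp}
  There are a constant $\gamma>0$ and a deterministic polynomial-time
  reduction that maps a \textsc{3SAT} formula to a generator matrix of a
  code $L\subseteq\F_2^N$, a word $a\in\F_2^N$, and a number $K\ge1$, so
  that $\dist(a,L)\le K$ if the formula is satisfiable, and
  $\dist(a,L)>N^\gamma K$ otherwise.
\end{theorem}

The first of these works gives $\gamma=1/200$ and the second gives every
$\gamma<1$; see also the exposition of Gao~\cite{gao}. Both are preprints.
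We need them only to obtain ratios that grow with $m$, as we explain after
the proof of Theorem~\ref{thm:main}.

\section{Monotone Distances and Their Resolution}\label{sec:mono}

In this section we introduce our axiom, derive its basic consequences, and
define the resolution. A vote $w$ lies \emph{between} votes $u$ and $v$ if
it agrees with them on every pair of candidates on which they agree with
each other.

\begin{definition}
  A distance $d$ is \emph{monotone} if $d(u,w)\le d(u,v)$ whenever $w$
  lies between $u$ and $v$.
\end{definition}

\begin{example}\label{ex:mono}
  The discrete distance is monotone, and so is the swap distance
  $d_\swap$, which counts the pairs on which two votes disagree. The Ulam
  distance is $m$ minus the length of a longest common subsequence. It is
  monotone because a common subsequence of $u$ and $v$ is a subsequence of
  every vote between them.

  Given a scoring vector $s_1\ge\cdots\ge s_m$ for each $m$ (rational and
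  computable in time polynomial in $m$), define the \emph{scoring distance}
  \[
    d_s(u,v)=\textstyle\sum_{c\in C}|s_{\pos_u(c)}-s_{\pos_v(c)}|.
  \]
  These are the position-weighted footrules~\cite{kv}. The Borda vector
  gives the Spearman distance $d_\spear$. Replacing the $\ell_1$ norm in
  $d_\spear$ by $\ell_\infty$ or $\ell_2$ gives the Chebyshev distance and
  Spearman's rho (which we round up). All of these are monotone. Indeed,
  if $w$ lies between $u$ and $v$, then we get from $w$ to $v$ by swapping
  adjacent candidates that are ordered as in $u$, and by convexity no such
  swap decreases the distance from $u$.
\end{example}

By permutation invariance, a rearrangement of positions has a \emph{cost},
namely the distance between a vote and its rearranged copy, that does not
depend on the vote. We use two kinds of rearrangements.

\begin{description}
\item[Moves.] We write $\mu(p,q)$ for the cost of taking the candidate on
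  position $p$ and reinserting it on position $q$. The function $\mu$ is
  symmetric and satisfies the triangle inequality. The $m-1$ moves from
  $p$ to $p+1$ are the \emph{adjacent swaps}.
\item[Block Exchanges.] We write $\phi(p,k)$ for the cost of exchanging the
  contents of $(p-k,p]$ and $(p,p+k]$, keeping the order within each
  block.
\end{description}

\begin{lemma}\label{lem:basic}
  Let $d$ be a monotone distance and let $u$ and $v$ be votes.
  \begin{enumerate}
  \item[(a)] If some candidate has position $p$ in one of the votes and
    position $q$ in the other, and $p\le p'\le q'\le q$, then
    $d(u,v)\ge\mu(p',q')$.
  \item[(b)] If at least $k\ge1$ candidates are among the top $p$ in $u$
    but not in $v$, then $d(u,v)\ge\phi(p,k)$.
  \item[(c)] If $k$ is a power of two and $u$ and $v$ coincide outside
    $(p-k,p+k]\subseteq[1,m]$, then $d(u,v)\le\log(2k)\cdot\phi(p,k)$.
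  \item[(d)] We have $\phi(p,2k)\le\phi(p-k,k)+2\phi(p,k)+\phi(p+k,k)$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  If $u'$ lies between $u$ and $v$, and $v'$ lies between $u'$ and $v$,
  then $d(u',v')\le d(u',v)\le d(u,v)$. For (a) and (b) we exhibit such
  $u'$ and $v'$.

  For (a), assume that $\pos_u(c)=p$ and $\pos_v(c)=q$. In $u$, sort the
  candidates below $c$ according to $v$. At least $q-p$ of them precede
  $c$ in $v$, and these now directly follow $c$. Move $c$ to position $p'$
  to get $u'$, and then to position $q'$ to get $v'$.

  For (b), obtain $u'$ by sorting the top $p$ and, separately, the bottom
  $m-p$ candidates of $u$ according to $v$. In $u'$, the candidates on
  $(p-k,p]$ are not among the top $p$ of $v$, whereas those on $(p,p+k]$
  are. Exchange these two blocks to get $v'$.

  For (c), number the $2k$ candidates in the interval from $0$ to $2k-1$
  according to $v$, and turn $u$ into $v$ by radix sort, starting from the
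  least significant bit. Each of the $\log(2k)$ passes turns a vote $w$
  into a vote $w'$ by stably splitting these candidates into two blocks of
  size $k$. Let $w''$ be $w'$ with the two blocks exchanged. Then $w$ lies
  between $w'$ and $w''$, so $d(w',w)\le d(w',w'')=\phi(p,k)$.

  For (d), apply the triangle inequality to the following sequence, where
  each block has size $k$:
  $A_1A_2B_1B_2\to A_1B_1A_2B_2\to B_1A_1B_2A_2\to B_1B_2A_1A_2$.
\end{proof}

By (a), we have $\mu(p',q')\le\mu(p,q)$ whenever $p\le p'\le q'\le q$.
Hence, exchanging the candidates on positions $p$ and $q$, which takes two
moves, costs at most $2\mu(p,q)$.

\begin{definition}
  Let $\Delta$ be the smaller of the cost of reversing positions $[2,m]$
  and the cost of reversing positions $[1,m-1]$. The \emph{resolution}
  $r_d(m)$ is the largest integer $r\ge1$ such that at least $r$ adjacent
  swaps cost less than $\Delta/r$ each. If there is no such integer, then
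  $r_d(m)=0$.
\end{definition}

\begin{example}\label{ex:res}
  The discrete distance has resolution $0$. Under the swap, Spearman,
  Ulam, Chebyshev, and rho distances, adjacent swaps cost at most $2$ and
  $\Delta\ge m-2$, so the resolution is $\Theta(m)$.

  Call a scoring vector \emph{degenerate} if $s_2=s_m$ or $s_1=s_{m-1}$,
  i.e., if it is constant or an affine image of the plurality or the veto
  vector. For a degenerate vector we have $\Delta=0$. Otherwise
  $\Delta>0$. Reversing an interval $[a,b]$ costs at least $2(s_a-s_b)$,
  which is the total cost of the adjacent swaps inside it. So there are
  $m-2$ adjacent swaps of total cost at most $\Delta$, and at most $r$ of
  them cost $\Delta/r$ or more. Thus $r_{d_s}(m)\ge\lfloor m/2\rfloor-1$.
\end{example}

\section{Complexity of Approximating Isomorphic Distances}

We can now state our main result. Table~\ref{tab} lists some of its
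instances.

\begin{theorem}\label{thm:main}
  There is an absolute constant $\kappa>0$ such that the following holds
  for every monotone distance $d$.
  \begin{enumerate}
  \item There is an algorithm for $\id{d}$ with ratio $4r+5$ and running
    time $(r+1)!\cdot\poly(m,n)$, where $r=r_d(m)$.
  \item If $\varepsilon>0$ and $r_d(m)\ge m^\varepsilon$ for all large
    $m$, then it is $\np$-hard to approximate $\id{d}$ within
    $m^{\kappa\varepsilon}$.
  \item Let $R$ be an integer-valued function, computable in time
    $\poly(m)$, such that $(\log m)^{1/\kappa}\le R(m)\le r_d(m)$ and
    $R(m+1)\le2R(m)$ for all large $m$. Unless ETH fails, no algorithm for
    $\id{d}$ has ratio $R(m)^\kappa$ and running time
    $2^{R(m)^\kappa}\poly(m,n)$.
  \end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:examples}
  There is a constant $\alpha>0$ such that approximating $\id{d}$ within
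  $m^\alpha$ is $\np$-hard when $d$ is the swap, Spearman, Ulam,
  Chebyshev, or rho distance, or a scoring distance whose vectors are
  nondegenerate for all large $m$. If the vectors are degenerate for all
  large $m$, then $\id{d_s}$ is computable in polynomial time.
\end{corollary}

The corollary follows from Example~\ref{ex:res}, because the algorithm from
the first part of the theorem is exact when $\Delta=0$.

\begin{table}
\centering
\begin{tabular}{l|c|l}
  \toprule
  $d$ & resolution & complexity of $\id{d}$\\
  \midrule
  discrete & $0$ & $\p$ \cite{source}\\
  degenerate scoring & $0$ & $\p$\\
  nondegenerate scoring & $\Theta(m)$ & $\np$-hard within $m^\alpha$\\
  swap, Spearman & $\Theta(m)$ & $\np$-hard within $m^\alpha$\\
  Ulam, Chebyshev, rho & $\Theta(m)$ & $\np$-hard within $m^\alpha$\\
  $\min(d_\swap,\lceil m^\varepsilon\rceil+1)$, $0<\varepsilon<1$
    & $\lceil m^\varepsilon\rceil$ & $\np$-hard within $m^{\kappa\varepsilon}$\\
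  \bottomrule
\end{tabular}
\caption{\label{tab}Resolution (for large $m$) and complexity for several
  monotone distances. Here $\alpha$ and $\kappa$ are absolute positive
  constants.}
\end{table}

\subsection{The Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
  Let $\opt=\id{d}(E,E')$ and $\theta=\Delta/(r+1)$. We evaluate two
  families of candidate matchings and return the best value found.

  By the definition of $r$, at most $r$ adjacent swaps cost less than
  $\theta$. Split the positions into segments by cutting at all the other
  adjacent swaps. The lengths $\ell_j$ of the segments satisfy
  $\sum_j(\ell_j-1)\le r$, so $\prod_j\ell_j!\le(r+1)!$. By
  Lemma~\ref{lem:basic}(b) with $k=1$, two votes at distance less than
  $\theta$ have the same set of candidates in each segment. For every
  $v\in V$ and $v'\in V'$, we evaluate all $\sigma$ for which $\sigma(v)$
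  and $v'$ are related in this way. If $\opt<n\theta$, then an optimal
  solution has a matched pair at distance less than $\theta$, and we
  find~$\opt$.

  Now let $\opt\ge n\theta$. Assume that $\Delta$ is the cost of reversing
  $[2,m]$; the other case is symmetric, with veto in place of plurality. By
  monotonicity, two votes with the same top candidate are at distance at
  most $\Delta$. If $u$ and $v$ have different top candidates, then there
  are votes $u'$ and $v'$, with the same top candidates as $u$ and $v$,
  that differ by swapping the first two positions. Writing $b=\mu(1,2)$, we
  get for all $u$ and $v$ that
  \[
    \bigl|d(u,v)-b\cdot[\text{$u$ and $v$ have different top candidates}]\bigr|\le2\Delta.
  \]
  Let $z$ be the least number of matched pairs with different top
  candidates, over all $\sigma$ and $\nu$. It is attained by matching the
  candidates in the order of their plurality scores. We evaluate this
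  matching. As $\opt\ge bz-2n\Delta$, its value is at most
  \[
    bz+2n\Delta\le\opt+4n\Delta\le(4r+5)\opt. \qedhere
  \]
\end{proof}

The proof also explains why low resolution means low expressiveness. For
any two elections, either some optimally matched votes coincide outside of
$2r$ fixed positions, or the sorted plurality (or veto) scores alone
determine the distance up to a factor of $4r+5$.

\subsection{Representing Linear Equations by Votes}

We turn to the lower bounds. Fix a monotone distance $d$. A \emph{system}
is a set of homogeneous linear equations over $\F_2$, each with two or
three distinct variables. Its variables are numbered $1,2,\ldots$, and its
\emph{size} is the number of variables plus the number of equations. A
\emph{local solution} of an equation is an assignment to its variables
that satisfies it. Throughout, $M$ is an upper bound on the size, and it is
larger than a suitable absolute constant.

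We will consider pairwise disjoint \emph{groups} $U_1,U_2,\ldots$ of votes
over a common set of $m$ candidates. There are at most $4M$ groups, each
with at most four votes, and for each variable $i$ we have
$U_i=\{u_i^0,u_i^1\}$. Let $U$ be the union of the groups. A \emph{shuffle}
is a permutation $\pi$ of $U$ that maps each group onto itself. Its
\emph{assignment} is the vector $x$ with $\pi(u_i^0)=u_i^{x_i}$ for all
variables $i$.

\begin{definition}
  Such groups \emph{represent} a system with \emph{margin} $\Lambda>0$ if:
  \begin{enumerate}
  \item[(R1)] Distinct votes in $U$ are at distance at least $\Lambda$, and
    $d(u_i^0,u_i^1)\le64\Lambda$ for each variable $i$.
  \item[(R2)] For each solution $x$, there are a permutation $\sigma$ of
    the candidates and a shuffle $\pi$ with assignment $x$ such that
    $d(\sigma(u),\pi(u))\le\Lambda/M^4$ for all $u\in U$.
  \item[(R3)] If a permutation $\sigma$ of the candidates and a shuffle
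    $\pi$ satisfy $d(\sigma(u),\pi(u))<\Lambda/2$ for all $u\in U$, then
    the assignment of $\pi$ is a solution.
  \end{enumerate}
\end{definition}

A representation is all that we need for a reduction.

\begin{proposition}\label{pro:elections}
  Suppose that we are given a representation of a system, with margin
  $\Lambda$, and a word $a\in\F_2^N$, where $N<M$. Let $L$ be the
  projection of the solution space onto the first $N$ variables. Then we
  can build, in polynomial time, elections $E$ and $E'$ with $n\le M^4$
  voters such that
  \[
    \tfrac12\Lambda\cdot\dist(a,L)\le\id{d}(E,E')\le\Lambda\cdot(64\,\dist(a,L)+1).
  \]
\end{proposition}
\begin{proof}
  Both elections contain $jM$ copies of each vote in $U_j$, for every $j$.
  For each $i\le N$, we add one extra copy of $u_i^0$ to $E$ and one extra
  copy of $u_i^{a_i}$ to $E'$. Thus $n\le41M^3\le M^4$.

  \paragraph{A Close Codeword Implies Small Distance.}
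  Take a solution $x$ whose projection is closest to $a$, and take $\sigma$
  and $\pi$ from (R2). Match the regular copies of each $u$ with those of
  $\pi(u)$, and match the two extra votes of each variable with each other.
  Every pair costs at most $\Lambda/M^4$, except that the extra pair of
  variable $i$ may cost an additional $64\Lambda$ when $x_i\ne a_i$.

  \paragraph{Small Distance Implies a Close Codeword.}
  Take any $\sigma$ and $\nu$. Call a matched pair \emph{far} if it costs
  at least $\Lambda/2$, and let $b$ be the number of far pairs. Suppose,
  for contradiction, that $b<\dist(a,L)$. In particular, $b<M-1$.

  Each $u\in U$ has at least $M$ copies in $E$, so there is a vote
  $\pi(u)\in U$ with $d(\sigma(u),\pi(u))<\Lambda/2$. By (R1) and
  permutation invariance, $\pi(u)$ is unique and $\pi$ is injective. So
  $\pi$ is a permutation of $U$. A copy of $u$ that is not matched with a
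  copy of $\pi(u)$ belongs to a far pair. Hence, with $\#$ denoting the
  number of copies,
  \[
    b\ge\textstyle\sum_{u\in U}\max\{0,\ \#_E(u)-\#_{E'}(\pi(u))\}.
  \]
  If $\pi$ were not a shuffle, it would map some vote into a group with a
  smaller index, and we would have $b\ge M-1$. So $\pi$ is a shuffle and,
  by (R3), its assignment $x$ is a solution. For each $i\le N$ with
  $x_i\ne a_i$, the vote $u_i^0$ contributes $1$ to the sum. Thus
  $b\ge\dist(a,L)$, a contradiction.
\end{proof}

The next lemma is our main tool for building representations. Given a
position $p$, we say that positions $[1,p]$ are \emph{above the cut} and
that the other ones are \emph{below} it.

\begin{lemma}\label{lem:blocks}
  Suppose that we are given $\Lambda>0$, a cut, and pairwise disjoint
  intervals of positions: $P_1,P_2,P_3$ of length $k$ above the cut,
  $Q_1,Q_2,Q_3$ of length $k$ below it, and $H_1,\ldots,H_M$ of length
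  $2k$, each lying on one side of the cut. Assume that:
  \begin{enumerate}
  \item[(B1)] Exchanging the contents of $P_1$ and $Q_1$ costs at most
    $64\Lambda$.
  \item[(B2)] A move within any one of the intervals costs at most
    $\Lambda/M^5$.
  \item[(B3)] If $d(u,v)<\Lambda$, then fewer than $k/4$ of the candidates
    that $u$ ranks on $P_1\cup P_2\cup P_3$ are below the cut in $v$, and
    fewer than $k/4$ of those that $u$ ranks on $Q_1\cup Q_2\cup Q_3$ are
    above the cut in $v$.
  \end{enumerate}
  Then each system of size at most $M$ has a representation with margin
  $\Lambda$, which can be built in polynomial time.
\end{lemma}
\begin{proof}
  We encode each variable by two blocks of candidates. Under the Ulam
  distance, for example, exchanging the names of two large blocks is
  expensive. We therefore store the blocks interleaved, so that a cyclic
  shift of the names exchanges them at the price of a single move.

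  \paragraph{Construction.}
  For each variable $i$ we have candidates $z_{i,0},\ldots,z_{i,2k-1}$. The
  \emph{base vote} ranks them on $H_i$, in this order, and has dummy
  candidates on all the remaining positions. Let
  \[
    X_i^0=(z_{i,0},z_{i,2},\ldots,z_{i,2k-2})\quad\text{and}\quad
    X_i^1=(z_{i,1},z_{i,3},\ldots,z_{i,2k-1}).
  \]
  Let $y$ be an assignment to at most three variables. We obtain the vote
  $u[y]$ from the base vote as follows. If $i$ is the $h$-th smallest
  variable assigned by $y$, then we put $X_i^{y_i}$ on $P_h$, we put
  $X_i^{1-y_i}$ on $Q_h$, and we put the dummies from $P_h\cup Q_h$ on
  $H_i$, in their original order. We let $u_i^b=u[i\mapsto b]$. For each
  equation, we form one group, consisting of the votes $u[y]$ for its local
  solutions $y$.

  \paragraph{Property (R1).}
  We used every partial assignment at most once. Take $u[y]$ and $u[y']$
  with $y\ne y'$. Up to symmetry, $y$ assigns a variable $i$ that $y'$
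  either assigns differently or does not assign. In both cases one of
  $X_i^0$ and $X_i^1$ lies entirely on different sides of the cut in the
  two votes, so their distance is at least $\Lambda$ by (B3). The bound on
  $d(u_i^0,u_i^1)$ is (B1).

  \paragraph{Property (R2).}
  Given a solution $x$, let $\sigma$ fix the dummies and map $z_{i,j}$ to
  $z_{i,(j+x_i)\bmod2k}$. Let $\pi(u[y])=u[y+x]$, where $x$ is restricted
  to the variables of $y$. This is a shuffle with assignment $x$. Consider
  a variable with $x_i=1$. The permutation $\sigma$ shifts the sequence
  $z_{i,0},\ldots,z_{i,2k-1}$ cyclically by one place, maps $X_i^0$ to
  $X_i^1$, and maps $X_i^1$ to $X_i^0$ shifted cyclically by one place.
  Hence at most one move per variable, within one of our intervals, turns
  $\sigma(u[y])$ into $u[y+x]$. By (B2), the total cost is at most
  $\Lambda/M^4$.

  \paragraph{Property (R3).}
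  Let $\sigma$ and $\pi$ be as in (R3), and let $x$ be the assignment of
  $\pi$. The candidates $\sigma(X_i^0)$ occupy $P_1$ in $\sigma(u_i^0)$ and
  $Q_1$ in $\sigma(u_i^1)$. By (B3), more than $k/2$ of them are both above
  the cut in $u_i^{x_i}$ and below it in $u_i^{1-x_i}$. Only the members of
  $X_i^{x_i}$ have this property, so
  \begin{equation}\label{eq:majority}
    |\sigma(X_i^0)\cap X_i^{x_i}|>k/2.
  \end{equation}
  Now take an equation and its all-zero local solution $\mathbf 0$. We have
  $\pi(u[\mathbf 0])=u[y]$ for a local solution $y$. For each variable $i$
  of the equation, $\sigma(X_i^0)$ occupies some $P_h$ in
  $\sigma(u[\mathbf 0])$. If $y_i\ne x_i$, then $X_i^{x_i}$ is below the
  cut in $u[y]$, and \eqref{eq:majority} contradicts (B3). So $x$ agrees
  with $y$ and satisfies the equation.
\end{proof}

\subsection{High Resolution Yields Representations}

The following structural result is the core of the lower bound.

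\begin{theorem}\label{thm:structure}
  Let $d$ be a monotone distance and let $M$ exceed a sufficiently large
  absolute constant. If $r_d(m)\ge M^{20}\log^2m$, then each system of size
  at most $M$ has a representation over $m$ candidates. The representation
  and its margin can be computed in time $\poly(m)$.
\end{theorem}
\begin{proof}
  Let $r=r_d(m)$ and $\theta=\Delta/r>0$, so at least $r$ adjacent swaps
  cost less than $\theta$. Note that $m>r$. Put $\beta=M^{12}\theta$. We
  distinguish three cases, which together cover all possibilities. All the
  choices below require polynomially many evaluations of $\mu$ and $\phi$.

  \paragraph{Case 1: A Move Between Inner Positions Is Expensive.}
  Suppose that $\mu(3,m-2)\ge M^6\theta$. We apply Lemma~\ref{lem:blocks}
  with $k=1$, $\Lambda=\mu(3,m-2)/2$, $P_h=\{4-h\}$, and $Q_h=\{m-3+h\}$.
  The cut is given by the largest $p\in[3,m-2]$ with $\mu(3,p)<\Lambda$.
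  Then $p<m-2$ and $\mu(3,p+1)\ge\Lambda$, and the triangle inequality
  gives $\mu(p,m-2)>\Lambda$. So (B3) follows from
  Lemma~\ref{lem:basic}(a). The exchange in (B1) costs at most $4\Lambda$.

  At most seven adjacent swaps cross the cut or touch some $P_h$ or $Q_h$.
  Among the remaining ones, at least $(r-7)/2\ge M$ are pairwise disjoint
  and cost less than $\theta\le\Lambda/M^5$. We take their pairs of
  positions as $H_1,\ldots,H_M$, which gives (B2).

  \paragraph{Case 2: Two Outer Positions Are Expensive to Reach.}
  Suppose that $\mu(3,m-2)<M^6\theta$, but $\mu(2,m)\ge\beta$ and
  $\mu(1,m-1)\ge\beta$. Here $d$ may see as little as the set of the top
  two candidates, so we need a different construction.

  Call the positions in $[3,m-2]$ \emph{inner} and the other four
  \emph{outer}. For an outer position $o$, let $\lambda(o)$ be the least
  cost of a move from $o$ to an inner position. We have
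  $\beta\le\mu(2,m)\le\lambda(2)+M^6\theta+\lambda(m)$, so $\lambda(2)$ or
  $\lambda(m)$ is at least $\beta/4$. Likewise, so is $\lambda(1)$ or
  $\lambda(m-1)$. Hence there are distinct outer positions $p$ and $q$ with
  $\lambda(q)\ge\lambda(p)\ge\beta/4$. Let $\Lambda=\lambda(p)$.

  We introduce at most $4M$ candidates called \emph{tokens}: $z_i^0$ and
  $z_i^1$ for each variable $i$, and $z_e^y$ for each equation $e$ and each
  of its local solutions $y$. The base vote has the tokens on inner
  positions and dummies everywhere else. Let $u(z)$ be the base vote with
  token $z$ exchanged with the dummy on position $p$. Let $u(z,z')$ be
  $u(z)$ with token $z'$ exchanged with the dummy on position $q$. We form
  the following groups, at most $4M$ in total:
  \begin{enumerate}
  \item for each variable $i$, the votes $u_i^b=u(z_i^b)$, for
    $b\in\{0,1\}$;
  \item for each equation $e$, the votes $u(z_e^y)$, for all $y$;
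  \item for each equation $e$ and each of its variables $i$, the votes
    $u(z_i^{y_i},z_e^y)$, for all $y$.
  \end{enumerate}

  For any two of these votes, some token is on $p$ or $q$ in one of them
  and on an inner position in the other. By Lemma~\ref{lem:basic}(a), their
  distance is at least $\Lambda$. Further, each $u_i^b$ is within distance
  $2(\Lambda+M^6\theta)\le4\Lambda$ of the base vote. This gives (R1).

  For (R2), let $\sigma$ fix the dummies, map $z_i^b$ to $z_i^{b+x_i}$, and
  map $z_e^y$ to $z_e^{y+x}$. Let $\pi$ map $u(z)$ to $u(\sigma(z))$ and
  $u(z,z')$ to $u(\sigma(z),\sigma(z'))$. This is a shuffle with assignment
  $x$. For each $u\in U$, the votes $\sigma(u)$ and $\pi(u)$ differ only on
  the at most $4M$ inner positions where the base vote has tokens. So their
  distance is at most $4M\cdot2M^6\theta\le\Lambda/M^4$.

  For (R3), take a group of one of the first two kinds, and let
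  $\pi(u(z))=u(z')$. We claim that $\sigma(z)=z'$. Candidate $\sigma(z)$ is
  on position $p$ in $\sigma(u(z))$, so its position $o$ in $u(z')$
  satisfies $\mu(p,o)<\Lambda/2$. In particular, $o$ is outer. If $o\ne p$,
  then $\sigma(z)$ is a dummy that is on position $o$ in all the votes of
  the group. The group contains another vote $u$, and $\sigma(z)$ is on an
  inner position in $\sigma(u)$. Comparing $\sigma(u)$ with $\pi(u)$ gives
  $\lambda(o)<\Lambda/2$, and so $\lambda(p)<\Lambda$, which is false. Thus
  $o=p$, as claimed.

  Consequently, $\sigma(z_i^0)=z_i^{x_i}$ for the assignment $x$ of $\pi$,
  and for each equation $e$ we have $\sigma(z_e^{\mathbf 0})=z_e^y$ for
  some local solution $y$. Let $i$ be a variable of $e$ and let
  $u=u(z_i^0,z_e^{\mathbf 0})$. The vote $\sigma(u)$ has $z_i^{x_i}$ on $p$
  and $z_e^y$ on $q$, so neither token is on an inner position in $\pi(u)$.
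  As $\pi(u)$ is in the group of $u$, this forces $x_i=y_i$. Hence $x$
  satisfies $e$.

  \paragraph{Case 3: Single Moves Are Cheap.}
  Suppose that $\mu(2,m)<\beta$ or $\mu(1,m-1)<\beta$, and let $I$ be
  $[2,m]$ or $[1,m-1]$, accordingly. Every move within $I$ costs less than
  $\beta$, but reversing $I$ costs at least $\Delta=r\theta$. We seek an
  expensive block exchange with enough free space around it. Call a pair
  $(p,j)$ \emph{roomy} if $j$ is a power of two,
  \[
    j\le|I|/(40M),\qquad\text{and}\qquad(p-16j,p+16j]\subseteq I.
  \]
  Roomy pairs exist, e.g., with $j=1$. Let $\Lambda$ be the maximum of
  $\phi$ over the roomy pairs. We claim that
  \begin{equation}\label{eq:roomy}
    \Lambda\ge M^5\beta.
  \end{equation}

  Let $2j_0$ be the largest power of two that does not exceed $|I|$, and
  take any $p_0$ with $(p_0-j_0,p_0+j_0]\subseteq I$. Expand
  $\phi(p_0,j_0)$ recursively using Lemma~\ref{lem:basic}(d), stopping at a
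  term $\phi(p,j)$ when $(p,j)$ is roomy or $j=1$. Each final term is at
  most $\max(\Lambda,\beta)$.

  Let us count the terms. In the full expansion down to block size
  $j=j_0/\ell$, there is one term $\phi(p_0+(a-b)j,j)$ for each
  $a,b\in\{1,\ldots,\ell\}$. The bound on $j$ in the definition of a roomy
  pair can fail only if $\ell<20M$, which concerns $O(M^2)$ terms
  altogether. The inclusion can fail only if $|a-b|>\ell-16$, which
  concerns at most $240$ terms for each $\ell$. So we expand
  $O(M^2+\log m)$ terms, each into four, and
  \[
    \phi(p_0,j_0)=O(M^2+\log m)\cdot\max(\Lambda,\beta).
  \]

  Next, split $I$ into four consecutive parts of length at most $j_0$. We
  can reverse $I$ by six exchanges of neighboring parts and four reversals
  of single parts. Each of these ten operations is confined to a
  subinterval of $I$ of length $2j_0$. By Lemma~\ref{lem:basic}(c),
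  \[
    M^{20}\log^2m\cdot\theta\le r\theta=O(M^2\log^2m)\cdot\max(\Lambda,\beta).
  \]
  The hidden constants are absolute. For large $M$ we get
  $\max(\Lambda,\beta)\ge M^{17}\theta=M^5\beta$, which
  proves~\eqref{eq:roomy}.

  Let $(p,j)$ be a roomy pair with $\phi(p,j)=\Lambda$. As
  $\phi(p,1)<\beta$, we have $j\ge2$. We apply Lemma~\ref{lem:blocks} with
  the cut at $p$, with $k=4j$, and with
  \[
    P_h=(p-hk,\,p-(h-1)k],\qquad Q_h=(p+(h-1)k,\,p+hk].
  \]
  These six intervals take $24j$ positions of $I$. On one side of them, at
  least $(40M-24)j/2\ge2kM$ positions of $I$ remain, and we put
  $H_1,\ldots,H_M$ there. Property (B2) follows from~\eqref{eq:roomy}, and
  (B3) follows from Lemma~\ref{lem:basic}(b), because $k/4=j$. For (B1),
  three rounds of Lemma~\ref{lem:basic}(d) bound $\phi(p,4j)$ by a sum of
  $64$ terms $\phi(p',j/2)$ with $|p'-p|\le4j$. All these pairs $(p',j/2)$
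  are roomy, so $\phi(p,4j)\le64\Lambda$.
\end{proof}

We are ready to finish the proof of the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 2 and 3]
  Take a \textsc{3SAT} formula with $\ell$ variables and no repeated
  clauses, and compute $L$, $a$, and $K$ as in Theorem~\ref{thm:ncp}. We
  have $N\le\ell^A$ for an absolute constant $A\ge1$. We may assume that
  $N$ is large, as otherwise we compute $\dist(a,L)$ directly. Let
  $\kappa=\min(\gamma,1/A)/242$.

  The code $L$ is the projection of the solution space of a system of size
  $O(N^2)$ onto its first $N$ variables. Indeed, each coordinate of a
  codeword is a sum of at most $N$ message bits, and we introduce variables
  for the message bits and the partial sums. (A coordinate $x_i$ that is
  always zero is expressed by $x_i+y+y'=0$ and $y+y'=0$, with fresh $y$ and
  $y'$.) So we may take $M=N^3$.

  We start with part 3. Let $m$ be the least integer, among those large
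  enough for the assumptions on $R$ to hold, with $R(m)\ge N^{120}$. Then
  $R(m)\le2N^{120}\le N^{121}$, and so
  \[
    \log m\le R(m)^\kappa\le\min\bigl(N^{\gamma/2},\sqrt\ell\bigr).
  \]
  Since also $R(m)\ge\log^4m$, we have
  $r_d(m)\ge R(m)\ge N^{60}\log^2m=M^{20}\log^2m$.
  Theorem~\ref{thm:structure} and Proposition~\ref{pro:elections} give, in
  time $\poly(m)$, two elections and a number $\Lambda>0$. The distance
  between the elections is at most $65K\Lambda$ if the formula is
  satisfiable, and it exceeds $N^\gamma K\Lambda/2$ otherwise. For large
  $N$, ratio $R(m)^\kappa\le N^{\gamma/2}$ separates these cases. An
  algorithm as in part 3 would thus solve \textsc{3SAT} in time
  $2^{O(\sqrt\ell)}$, contrary to ETH.

  For part 2, use the same reduction with $R(m)=\lceil m^\varepsilon\rceil$.
  Now $m\le N^{121/\varepsilon}$, so the reduction takes polynomial time,
  and $m^{\kappa\varepsilon}\le R(m)^\kappa$.
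\end{proof}

The reduction loses only a factor of $130$ in the gap. Hence, if we replace
Theorem~\ref{thm:ncp} by the result of Arora et al.~\cite{abss}, where
$N^\gamma$ becomes an arbitrary constant, then parts 2 and 3 still hold for
every constant ratio, with $\kappa$ depending on that ratio. In particular,
the hardness of exact computation does not rely on the recent preprints.

\subsection{The Role of the Assumptions}

We close this section by showing that neither monotonicity nor a
logarithmic lower bound on the resolution can be dropped from our hardness
results.

\begin{proposition}\label{pro:sharp}
  There is a monotone metric with resolution $\lfloor\log m\rfloor$ for all
  large $m$ whose isomorphic extension is computable in polynomial time.
  There is a nonmonotone metric with resolution $\Theta(m)$ whose
  isomorphic extension has a polynomial-time algorithm with ratio $2$.
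\end{proposition}
\begin{proof}
  Let $j=\lfloor\log m\rfloor$. Put two distinct votes at distance $1$ if
  they differ only by swaps within the pairs of positions
  $\{1,2\},\ldots,\{2j-1,2j\}$, and at distance $j+1$ otherwise. This is a
  monotone metric, and for large $m$ it has resolution $j$. We can always
  match one pair of votes exactly, so each optimal solution has a matched
  pair at distance at most $1$. Thus it suffices to evaluate
  $n^22^j\le n^2m$ candidate matchings.

  For the second claim, take the Hamming distance, which counts the
  candidates whose positions differ. Adjacent swaps cost $2$ and
  $\Delta\ge m-2$. An optimal solution $(\sigma^*,\nu^*)$ has a matched
  pair $(v,v')$ at distance at most $\opt/n$. The matching $\sigma$ with
  $\sigma(v)=v'$ differs from $\sigma^*$ on at most $\opt/n$ candidates, so
  using it increases the cost of each pair by at most $\opt/n$. We try all
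  $v$ and $v'$.
\end{proof}

\section{Circumventing Intractability for Similar Elections}

As changing the distance does not help, we return to the swap and Spearman
distances and restrict the elections instead.

\begin{theorem}\label{thm:fpt}
  Let $d$ be $d_\swap$ or $d_\spear$. Given elections $E$ and $E'$, with $m$
  candidates and $n$ voters each, and an integer $t\ge1$, we can decide if
  $\id{d}(E,E')\le tn$, and if so find optimal matchings, in deterministic
  time $(2t)^{O(t)}\poly(m,n)$.
\end{theorem}

Guessing one closely matched pair of voters reveals an optimal candidate
matching on all but $2t$ candidates. Searching for the exceptions directly
would take time $m^{\Theta(t)}$. We show that one of them always belongs to
a short list that we can compute.

Both distances count the binary \emph{features} on which two votes differ.
For $d_\swap$, there is one feature per pair of candidates; it tells their
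order and \emph{involves} both of them. For $d_\spear$, there is a feature
$[\pos_v(c)\le p]$ for each $c$ and $p<m$; it involves $c$. Let $d_c(u,v)$
count the differing features that involve $c$. For a set $S$ of candidates,
let $d_{-S}(u,v)$ count those that involve no member of $S$. Then $d_{-S}$
satisfies the triangle inequality, and $d_{-S}(\sigma(u),u)=0$ if $\sigma$
moves only members of $S$.

For the next two lemmas, let $E$ and $E'$ have the same candidate set $C$.
Put $\eta=1/(10t)$ and $\delta=\eta/(2t)$. For $c\in C$, let $G_c$ be the
graph on all $2n$ voters in which $u$ and $v$ are adjacent if
$d_c(u,v)\ge\delta\cdot d(u,v)>0$. If $|S|\le2t$ and voters $u$ and $v$ are
adjacent in no $G_c$ with $c\in S$, then
\begin{equation}\label{eq:nonedge}
  d_{-S}(u,v)\ge(1-\eta)\,d(u,v).
\end{equation}
Let $w$ be a probability distribution on the $2n$ voters. A
\emph{$w$-packing} in $G_c$ gives nonnegative weights to the edges so that
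the total weight at each voter $u$ is at most $w(u)$. We write $f_c(w)$ for
the largest total weight of a $w$-packing in $G_c$. It can be computed by
linear programming.

\begin{lemma}\label{lem:entropy}
  For every $w$, we have $\sum_{c\in C}f_c(w)=O(\delta^{-1}\log(2n)\log m)$.
\end{lemma}
\begin{proof}
  Fix an optimal packing $y^c$ in each $G_c$. Fix $\ell\in\{2,4,8,\ldots\}$
  and keep only the edges $uv$ with $\ell/2\le d(u,v)<\ell$. As
  $d\le m^2$, there are $O(\log m)$ relevant values of $\ell$. So it
  suffices to show that the kept edges of all the packings have total
  weight $Y\le8\delta^{-1}\log(2n)$.

  Let $Z$ be the feature vector of a voter drawn from $w$. For every set
  $T$ of features, the chain rule for entropy gives
  \[
    \textstyle\sum_{g\in T}H(Z_g\mid Z_{T\setminus\{g\}})\le H(Z_T)\le\log(2n).
  \]
  Let $T$ contain each feature independently with probability $1/\ell$, and
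  let $h_g$ be the expectation of $H(Z_g\mid Z_{T\setminus\{g\}})$ over
  $T$. The set $T\setminus\{g\}$ is independent of whether $g\in T$, so
  $\sum_gh_g\le\ell\log(2n)$.

  Fix $c$, $g$, and $T$, and partition the voters into classes according to
  their features in $T\setminus\{g\}$. Suppose that, in some class, the
  voters with values $0$ and $1$ of feature $g$ have weights $w_0$ and
  $w_1$. The binary entropy of $x$ is at least $2\min(x,1-x)$, so this
  class contributes at least $2\min(w_0,w_1)$ to
  $H(Z_g\mid Z_{T\setminus\{g\}})$. Also, the edges inside the class whose
  ends differ on $g$ have total $y^c$-weight at most $\min(w_0,w_1)$. A
  kept edge lies inside a class with probability at least
  $(1-1/\ell)^\ell\ge1/4$. Hence $h_g$ is at least half the $y^c$-weight of
  the kept edges whose ends differ on $g$.

  We sum this bound over all $c$ and all features $g$ that involve $c$. A
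  feature involves at most two candidates, and the ends of a kept edge of
  $G_c$ differ on at least $\delta\ell/2$ features that involve $c$. We get
  $2\ell\log(2n)\ge\frac12\cdot\frac{\delta\ell}{2}\cdot Y$, as required.
\end{proof}

Let $\nu_0$ be an optimal voter matching for the identity candidate
matching, let $D$ be its cost, and assume that $D>0$. Let $w_{\mathrm u}$
be the uniform distribution on the voters, and let
$w_{\mathrm d}(u)=d(u,u')/(2D)$, where $u'$ is the partner of $u$ under
$\nu_0$. We call a candidate $c$ \emph{suspicious} if
$f_c(w_{\mathrm u})\ge\delta/4$ or $f_c(w_{\mathrm d})\ge\delta/4$. By
Lemma~\ref{lem:entropy}, there are $O(t^4\log(2n)\log m)$ suspicious
candidates.

\begin{lemma}\label{lem:hit}
  Let $(\sigma^*,\nu^*)$ be an optimal solution, of cost $\opt\le tn$, and
  let $S$ be the set of candidates moved by $\sigma^*$. If $D>0$ and
  $1\le|S|\le2t$, then $S$ contains a suspicious candidate.
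\end{lemma}
\begin{proof}
  Consider the $n$ pairs $(v,v')$ matched by $\nu^*$. For each of them,
  $d_{-S}(v,v')=d_{-S}(\sigma^*(v),v')\le d(\sigma^*(v),v')$. Call a pair
  \emph{touched} if $v$ and $v'$ differ on a feature that involves a member
  of $S$.

  Suppose first that at least $n/2$ pairs are touched. At most $n/4$ pairs
  have $d_{-S}(v,v')>4t$. Every other touched pair satisfies
  $d_{-S}(v,v')/d(v,v')\le4t/(4t+1)<1-\eta$. By~\eqref{eq:nonedge}, it is an
  edge of some $G_c$ with $c\in S$. So one of these graphs has at least
  $n/(8t)$ disjoint edges, and then $f_c(w_{\mathrm u})\ge1/(16t)\ge\delta/4$.

  Now suppose that at least $n/2$ pairs are untouched. The votes
  $\sigma^*(v)$ and $v$ are distinct and differ only on features that
  involve members of $S$. So each untouched pair satisfies
  $d(\sigma^*(v),v')\ge d_{-S}(v,v')+1$. Let $D_{-S}$ be the least cost of a
  voter matching between $E$ and $E'$ under $d_{-S}$. As
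  $n/2\ge5\eta\cdot\opt$ and $\opt\le D$, we obtain
  \begin{equation}\label{eq:gain}
    D_{-S}\le\opt-n/2\le(1-5\eta)D.
  \end{equation}

  Assume, for contradiction, that $f_c(w_{\mathrm d})<\delta/4$ for all
  $c\in S$. In an optimal $w_{\mathrm d}$-packing, the voters whose
  constraints are tight form a vertex cover of $G_c$, of weight at most
  $2f_c(w_{\mathrm d})$. The union of these covers over $c\in S$ has weight
  at most $t\delta=\eta/2$. Delete every pair of $\nu_0$ that contains a
  voter from this union. The deleted pairs have total cost at most
  $\eta D$.

  By optimality of $\nu_0$, each matching of the remaining voters costs at
  least $(1-\eta)D$ under $d$. By~\eqref{eq:nonedge}, it costs at least
  $(1-\eta)^2D$ under $d_{-S}$. On the other hand, deleting a voter $u$ of
  one election and a voter $u'$ of the other raises the optimal cost under
  $d_{-S}$ by at most $d_{-S}(u,u')\le d(u,u')$. Indeed, if they were not
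  matched to each other, we match their former partners and use the
  triangle inequality. Thus $D_{-S}+\eta D\ge(1-\eta)^2D$. This gives
  $D_{-S}\ge(1-3\eta)D$, which contradicts~\eqref{eq:gain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fpt}]
  For each $v_0\in V$ and $v_0'\in V'$ we explore a search tree of depth
  $2t$. Its nodes are candidate matchings, and its root is the matching
  that turns $v_0$ into $v_0'$. At a node $\sigma$, we evaluate $\sigma$ and
  stop if its value is zero. Otherwise, we compute the suspicious
  candidates for the elections $E$ and $\sigma^{-1}(E')$. For each
  suspicious $c$ and each $c'\in C'$ with
  $|\pos_{v_0}(c)-\pos_{v_0'}(c')|\le t$, we form a child by exchanging the
  images of $c$ and $\sigma^{-1}(c')$. In the end, we compare the best
  value found with $tn$.

  Suppose that $\opt\le tn$ and fix an optimal solution
  $(\sigma^*,\nu^*)$. It matches some $v_0$ and $v_0'$ with
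  $d(\sigma^*(v_0),v_0')\le t$. These two votes differ on at most $2t$
  positions, and no candidate's position differs by more than $t$. So the
  corresponding root disagrees with $\sigma^*$ on at most $2t$ candidates.
  Consider a nonoptimal node $\sigma$ of this tree with at most $2t$
  disagreements. Lemma~\ref{lem:hit}, applied to
  $\sigma^{-1}\circ\sigma^*$, gives a suspicious $c$ with
  $\sigma(c)\ne\sigma^*(c)$. The child for $c'=\sigma^*(c)$ corrects the
  image of $c$, and the only other image that it changes was already
  wrong. Thus we reach an optimal matching within $2t$ steps.

  Each node has $O(t^5\log(2n)\log m)$ children and is processed in
  polynomial time. Since $(\ln x)^{2t}\le(2t)!\cdot x$ for $x\ge1$, the
  total running time is $(2t)^{O(t)}\poly(m,n)$.
\end{proof}

\section{Conclusions}

We have shown that the hardness of the swap and Spearman isomorphic
distances is shared by every monotone distance of high resolution. Under
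ETH, a tractable monotone distance cannot keep its resolution above a fixed
power of $\log m$, and distances of such low resolution register little
beyond almost identical votes and plurality or veto scores. Thus, efficient
and expressive comparison of large elections has to give up monotonicity,
the form $\id{d}$ (as the positionwise distance~\cite{map} does), or
worst-case multiplicative guarantees. Theorem~\ref{thm:fpt} is an instance
of the last option.

Several questions remain. Our upper and lower bounds are polynomially
related in the ratio and in the exponent of the running time, but we did not
optimize $\kappa$. We also do not classify exact computation for all
distances of low resolution. Finally, it would be interesting to know if
some nonmonotone distance with polynomial resolution has an isomorphic
extension that can be computed exactly in polynomial time.

\end{document}
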